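# Knowledge and Ethical Dilemmas in Nonterminating Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Yew introduced a modality for ethical dilemmas of coalitions and left open its interplay with knowledge. This paper determines the complexity of the logic of dilemmas and distributed knowledge in imperfect information games where every action profile has an outcome. Satisfiability is PSPACE-complete for one or two agents. For three agents it is decidable but TOWER-complete, and the finite model property fails. For four or more agents it is undecidable, and the formulae valid in finite games are not recursively enumerable. For each fixed finite set of agents, the same three cases classify all bounds on coalition size. The lower bounds use no limits on sacrifice. The upper bounds allow rational limits, with the cost of an action measured in the state where it is taken.

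## Introduction

A runaway trolley approaches a yard with several numbered tracks, and dispatcher $a$ must send it down one of them. Alice is working on one of the tracks. Only inspector $b$ knows which. Let $p$ say that Alice dies.

The dispatcher's action decides whether $p$ is true, but she cannot tell in which way. Thus, she faces no dilemma. If she and the inspector pool their information, then each of their joint actions becomes a conscious decision to kill Alice or to spare her. In the notation of Naumov and Yew (2021),

$$\neg[a:p,\neg p]\wedge[a,b:p,\neg p].$$

The dispatcher also knows what a call to the inspector would bring: $\mathsf K_a[a,b:p,\neg p]$. This might be her reason for not calling. Can an artificial agent compute the consequences of such statements?

Naumov and Yew axiomatize the dilemma modality for perfect information, conjecture that this logic is decidable, and leave the combination with knowledge open. They permit an action profile to have no outcome. We study games in which every profile has one, as is usual in coalition logic. The assumption makes dilemmas interact. For example, two different agents cannot both face the dilemma between $p$ and $\neg p$, because one could force $p$ while the other forces $\neg p$.

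Suppose that there are $n$ agents and that formulae mention coalitions of at most $k\le n$ agents. Our main result, Theorem 6, classifies satisfiability in these games by the number $r=\min(k,n-1)$.

| | Case $k=n$ | Satisfiability |
|---|---|---|
| $r\le 1$ | one or two agents | PSPACE-complete |
| $r=2$ | three agents | TOWER-complete |
| $r\ge 3$ | four or more agents | undecidable |

In particular, the three-agent logic is decidable, but no fixed tower of exponentials bounds the time needed to decide it.

Here is the source of the difficulty. A dilemma constrains all actions of a coalition, while a way of escaping it involves only finitely many actions. Knowledge repeats the demand for such actions in every state that an agent considers possible. She has the same actions in all these states, so actions demanded in different states must be combined with each other. With four agents this produces an infinite grid. With three, each further order of mutual knowledge of one fixed formula exponentiates the side of a grid. Our decision procedure rests on a matching bound on the number of actions that must be told apart in any one state.

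## Overview

We first give the definitions and review related work. We then confirm the conjecture of Naumov and Yew, which is the easy case without knowledge. After two simplifications, we prove the upper bounds. The lower bounds follow, first for four agents and then for three.

## Nonterminating Games

Fix a finite set $\mathcal A$ of $n\ge1$ agents. A coalition is a nonempty subset of $\mathcal A$. We often write $ab$ for $\{a,b\}$.

**Definition 1.** A game $(W,\{\sim_a\}_{a\in\mathcal A},\Delta,|\cdot|,M,\pi)$ consists of

1. a set $W$ of states with an equivalence relation $\sim_a$ for each agent $a$,
2. a nonempty set $\Delta$ of actions,
3. costs $|x|^a_w\in[0,\infty]$ of actions, equal in $\sim_a$-related states, such that each agent has an action of cost zero in each state,
4. a mechanism $M\subseteq W\times\Delta^{\mathcal A}\times W$,
5. a set $\pi(p)\subseteq W$ for each propositional variable $p$.

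A *play* is a pair $(w,\delta)\in W\times\Delta^{\mathcal A}$. Its *outcomes* are the states $u$ with $(w,\delta,u)\in M$. A game is *nonterminating* if every play has an outcome, and *deterministic* if every play has exactly one. It is *finite* if $W$ and $\Delta$ are finite. It has *perfect information* if every $\sim_a$ is equality.

Except in Theorem 1, **all games are assumed to be nonterminating**.

## Syntax

Formulae are given by the grammar

$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid[C:X]_s.$$

Here $C$ is a coalition, $X$ is a finite nonempty set of formulae, and $s$ assigns to each agent a limit on sacrifice, which is a nonnegative rational or $\infty$. We omit $s$ when all limits are $\infty$. For $1\le k\le n$, language $\Phi_k$ consists of the formulae whose coalitions have at most $k$ members. Throughout, $r=\min(k,n-1)$.

## Semantics

We write $w\sim_Cw'$ if $w\sim_aw'$ for all $a\in C$.

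**Definition 2.** Variables and Boolean connectives have their usual meaning. In addition,

1. $w\Vdash\mathsf K_C\varphi$ if $w'\Vdash\varphi$ for all $w'\sim_Cw$.
2. The *weak dilemma* $[\![C:X]\!]_s$ holds at $w$ if for each $t\in\Delta^C$ some $\varphi\in X$ is true in all outcomes of all plays $(w',\delta)$ such that $w'\sim_Cw$, $\delta$ extends $t$, and $|\delta(a)|^a_{w'}\le s(a)$ for all $a\in\mathcal A$.
3. $w\Vdash[C:X]_s$ if $[\![C:X]\!]_s$ holds at $w$ and $[\![C:Y]\!]_s$ fails at $w$ for each nonempty $Y\subsetneq X$.

This is the imperfect information semantics of Naumov and Yew with one adjustment. They measure costs at $w$, while we measure them at the state $w'$ where the actions are taken. The two readings agree under perfect information and whenever $s$ limits only members of $C$. Our lower bounds use no limits, so they hold under both. For limits on agents outside $C$, we claim upper bounds only for Definition 2.

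If $X$ is a singleton, the two kinds of dilemma coincide. Otherwise, $[C:X]_s$ is equivalent to

$$[\![C:X]\!]_s\wedge\bigwedge_{\varphi\in X}\neg[\![C:X\setminus\{\varphi\}]\!]_s.$$

For the upper bounds we therefore treat weak dilemmas as primitive. Each subformula is stored once, so this translation is polynomial.

Given a formula, let $\Sigma_d$ be the set of its subformulae of modal depth at most $d$. A *$d$-type* is a subset of $\Sigma_d$ that respects the Boolean connectives. The $d$-type of a state is the set of members of $\Sigma_d$ true there. A type is *realizable* if it is the type of a state of some game. All $0$-types are realizable.

## Literature Review

The closest work is that of Naumov and Yew (2021). Goranko and Enqvist (2018) study related modalities in an extension of Pauly's (2002) coalition logic. Ciardelli (2026) axiomatizes a logic of the questions that individual agents determine and proves it decidable through the finite model property. It expresses weak dilemmas of single agents without limits. Both of these logics assume perfect information.

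Distributed knowledge has been combined with coalition power by Ågotnes and Alechina (2019), and with know-how and blameworthiness by Naumov and Tao (2018; 2020). Apart from costs, our games are the epistemic transition systems of Naumov and Tao (2018). We know of no published decidability result for knowledge together with dilemmas.

Herzig and Schwarzentruber (2008) show that group STIT logic is undecidable already for three agents. That logic can say that every action of one group has a suitable response by the others. The dilemma modality lacks this quantifier pattern, and the boundary of decidability turns out to be different.

We use several standard ideas. Tree-like models for distributed knowledge go back to Fagin, Halpern, and Vardi (1992), and type elimination to Pratt (1979). We picture states as simplices glued along coalitions, following Goubault, Ledent, and Rajsbaum (2021). Using small numbers as the digit positions of larger ones is Stockmeyer's (1974) technique; see also Pratt-Hartmann, Szwast, and Tendera (2019). Composing relations with three variables is classical (Tarski and Givant 1987).

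Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(e(|x|))$ for an elementary function $e$. Completeness for it is under elementary many-one reductions (Schmitz 2016).

## Dilemmas without Knowledge

A direct selection argument handles the language without $\mathsf K$. The case of perfect information games that may terminate is the conjecture of Naumov and Yew, for a finite set of agents.

**Theorem 1.** *For formulae without $\mathsf K$, satisfiability is decidable and implies satisfiability in a finite game. This holds with or without the nontermination assumption, and with or without the perfect information assumption.*

*Proof.* We show by induction on $d$ that the $d$-type of any state $w$ occurs in a game of the same class and of computably bounded size. For $d=0$, one state with a loop suffices.

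For $d>0$, keep state $w$. For each weak dilemma in $\Sigma_d$ that is false at $w$, keep the finitely many states, actions, and transitions that refute it. Keep a zero-cost action for each agent in each kept state. For each play formed from kept states and actions, also keep one transition if there is any.

Redirect each kept transition to a state with the same $(d-1)$-type as its target, in a disjoint small game. Make the action sets equal by duplicating actions. The weak dilemmas true at $w$ remain true because plays and outcomes were only removed or duplicated. The false ones keep their refutations.

Costs can be rounded up to the finite set consisting of $0$, $\infty$, and the limits in the formula. Thus, only finitely many games need to be checked. ∎

## Two Simplifications

**Lemma 1.** *A formula satisfiable in a (finite) game is satisfiable in a (finite) deterministic game.*

*Proof.* Let $F$ be the set of functions that choose an outcome for each play. Take $W\times F$ as the set of states. Indistinguishability, costs, and valuation ignore the second coordinate. Profile $\delta$ leads from $(w,f)$ to $(f(w,\delta),f)$. Every transition is chosen by some $f$, so by induction $w$ and $(w,f)$ satisfy the same formulae. ∎

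**Lemma 2.** *From $\varphi\in\Phi_k$ one can compute in polynomial time an equisatisfiable formula that has no limits on sacrifice and only coalitions of size at most $k$.*

*Proof.* Let $L$ consist of $0$, $\infty$, and the limits in $\varphi$. Take new variables $c_{a,l}$ for $a\in\mathcal A$ and $l\in L$. Put

$$ok_s=\bigwedge_{a:\,s(a)<\infty}\ \bigvee_{l\le s(a)}c_{a,l},\qquad
\alpha_a=\neg[a:\neg c_{a,0}]\wedge\bigwedge_{l}[\![a:c_{a,l},\neg c_{a,l}]\!].$$

Let $\alpha^0=\bigwedge_a\alpha_a$ and $\alpha^{j+1}=\bigwedge_a(\mathsf K_a\alpha^j\wedge[a:\alpha^j])$. Note that $\alpha^{j+1}$ implies $\alpha^j$. Obtain $\psi^*$ from $\psi$ by recursively replacing $[\![C:X]\!]_s$ with $[\![C:\{ok_s\to\chi^*\mid\chi\in X\}]\!]$. The required formula is $\varphi^*\wedge\alpha^d$, where $d$ is the depth of $\varphi$.

Given a game for $\varphi$, extend each state with a record of the costs of the last profile, rounded up to $L$. No agent sees the record. Let $c_{a,l}$ say that the recorded cost for $a$ is $l$. Then $\alpha^0$ holds everywhere, and each $\psi^*$ holds where $\psi$ did.

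Conversely, take a deterministic game for $\varphi^*\wedge\alpha^d$. On a $\sim_a$-class where $\alpha_a$ holds, the values of $c_{a,l}$ in the outcome depend only on the action of $a$. Let the cost of this action be the least $l$ for which $c_{a,l}$ is true, or $\infty$ if there is none. Some action has cost zero by the first conjunct of $\alpha_a$. On other classes, let all costs of $a$ be zero.

At a state satisfying $\alpha^0$, a profile respects $s$ if and only if its outcome satisfies $ok_s$. By induction on $j$, any subformula $\psi$ of depth at most $j$ now agrees with $\psi^*$ at all states satisfying $\alpha^j$. ∎

From now on, games are deterministic and formulae have no limits.

## Upper Bounds

In this section $r\le2$. Call a coalition *small* if it has at most $r$ members. Small coalitions are proper subsets of $\mathcal A$. Let $\mathcal C$ consist of the small coalitions and $\mathcal A$. It contains every coalition used in $\Phi_k$.

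Fix a formula and a number $d\ge1$ not exceeding its depth. We describe the realizable $d$-types in terms of the realizable $(d-1)$-types.

To each modal formula $\mu\in\Sigma_d$ we assign *options*, which are properties of plays. Formula $\mathsf K_C\psi$ has one option, "$\psi$ is true in the current state". Formula $[\![C:X]\!]$ has the option "$\psi$ is true in the outcome" for each $\psi\in X$. In both cases:

> $(\ast)$ $w\Vdash\mu$ if and only if for each $t\in\Delta^C$ some option of $\mu$ holds at all plays $(w',\delta)$ such that $w'\sim_Cw$ and $\delta$ extends $t$.

Let $m$ be the number of pairs consisting of a modal formula in $\Sigma_d$ and one of its options.

**Definition 3.** A *table* consists of

1. finite nonempty sets $J$ and $\Delta_a$ for $a\in\mathcal A$; the plays of the table are the pairs $(j,\delta)\in J\times\prod_a\Delta_a$,
2. a $d$-type $\tau_j$ for each $j\in J$ and a realizable $(d-1)$-type $\tau_{j,\delta}$ for each play; these stand for the current state and the outcome, and so determine which options hold at the play,
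3. a set of options $\kappa_C(t)$, the *color* of $t$, for each $C\in\mathcal C$ and $t\in\prod_{a\in C}\Delta_a$.

It must satisfy three conditions.

- **(T1)** All options in $\kappa_C(\delta|_C)$ hold at $(j,\delta)$, for every play and every $C\in\mathcal C$.
- **(T2)** A modal formula $\mu$ with coalition $C$ belongs to $\tau_j$ if and only if every color $\kappa_C(t)$ contains an option of $\mu$. Otherwise we call $\mu$ *false* in the table.
- **(T3)** If $\mu$ has coalition $\mathcal A$ and is false, then there is $\delta$ such that each option of $\mu$ fails at $(j,\delta)$ for some $j$.

**Definition 4.** For a small coalition $C$, a *$C$-link* between two tables is a family of relations $Z_a\subseteq\Delta_a\times\Delta'_a$, for $a\in C$, each with full domain and range. For each nonempty $D\subseteq C$, it must satisfy $\kappa_D(t)=\kappa'_D(t')$ whenever $t(a)\,Z_a\,t'(a)$ for all $a\in D$.

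**Definition 5.** A *scheme* is a possibly infinite rooted tree. Each node $u$ carries a table, a set $C_u\subseteq\mathcal A$, and *levels* $\ell_u:\mathcal A\to\mathbb N$. At the root, $C_u=\varnothing$ and all levels are $0$. A small coalition $C$ is *open* at $u$ if $C\not\subseteq C_u$ and $\min_{a\in C}\ell_u(a)<d$. We require the following.

- **(S1)** If $v$ is a child of $u$, then $C_v$ is open at $u$ and the edge carries a $C_v$-link. Members of $C_v$ have the same levels at $v$ as at $u$. All other agents have level $1+\min_{a\in C_v}\ell_u(a)$ at $v$.
- **(S2)** Suppose $\mu$ is false at $u$ and its coalition $C$ is open at $u$. Then there are $t\in\prod_{a\in C}\Delta^u_a$ and distinct children $v_o$ with $C_{v_o}=C$, one for each option $o$ of $\mu$. Option $o$ fails at a play $(j,\delta)$ of $v_o$ such that $t(a)$ is linked to $\delta(a)$ for all $a\in C$.

By induction, all levels are at most $d$, and the levels at any one node differ by at most one.

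Remove the edges that lead to children $v$ with $a\notin C_v$. We call the remaining components *$a$-cells*. The level of $a$ is constant on an $a$-cell, and we call it the level of the cell.

**Lemma 3.** *Every type $\tau_j$ at the root of a scheme is realizable.*

*Proof.* A *thread* of an $a$-cell chooses an element of $\Delta_a^u$ at each node $u$ of the cell so that adjacent choices are linked. Cells are trees and links have full domain and range. Hence any such choice on a connected part of a cell extends to a thread.

For each realizable $(d-1)$-type, fix a game that realizes it. Choose a set $\Delta$ that maps onto the action sets of these games and onto the set of threads of each cell. By duplicating actions, assume that these games have action set $\Delta$. The maps onto threads give surjections $g^u_a:\Delta\to\Delta^u_a$. We write $g^u$ for their componentwise application.

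Build a game from disjoint copies of the fixed games and new states $(u,j)$, where $u$ is a node and $j\in J^u$. Two new states are $\sim_a$-related if their nodes are in the same $a$-cell. Variables at $(u,j)$ follow $\tau^u_j$. Profile $\delta$ leads from $(u,j)$ to a state of type $\tau^u_{j,g^u\delta}$ in one of the fixed games.

If $(u,j)\sim_C(v,j')$, then each edge on the path from $u$ to $v$ carries a link for a superset of $C$. For $C=\mathcal A$ this means that $u=v$. Hence

$$\kappa^u_C(g^ut)=\kappa_C^v(g^vt)\quad\text{for all }t\in\Delta^C.\tag{1}$$

By (T2), the same formulae with coalition $C$ are then false at $u$ and at $v$.

We prove by induction on $\psi$ that $(u,j)\Vdash\psi$ if and only if $\psi\in\tau^u_j$, provided that $\mathrm{depth}(\psi)+\max\ell_u\le d$. At the root this gives the lemma. Only the case of a modal formula $\mu$, with coalition $C$, needs attention.

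If $(v,j')\sim_C(u,j)$, then $u$ and $v$ share a cell, so $\max\ell_v\le\max\ell_u+1$. Thus, an option of $\mu$ holds at play $((v,j'),\delta)$ of the game exactly when it holds at play $(j',g^v\delta)$ of the table. For knowledge this is the induction hypothesis. For dilemmas it holds by construction.

If $\mu\in\tau^u_j$, then $\mu$ is true by (T2), equation (1), (T1), and $(\ast)$. If $\mu\notin\tau_j^u$ and $C=\mathcal A$, then $\mu$ is false by (T3).

Finally, let $\mu\notin\tau^u_j$ and let $C$ be small. Let $u'$ be the highest node that shares its $a$-cell with $u$ for all $a\in C$. Then $C\not\subseteq C_{u'}$, the members of $C$ have levels below $d$, and $\mu$ is false at $u'$. Apply (S2) at $u'$ to obtain $t$, children $v_o$, and plays $(j_o,\delta_o)$.

The children are distinct. So, for each $a\in C$, one thread passes through $t(a)$ at $u'$ and through $\delta_o(a)$ at every $v_o$. Choose $\hat t\in\Delta^C$ that is mapped to these threads. For each $o$, it extends to a profile that $g^{v_o}$ sends to $\delta_o$. Thus, $\hat t$ refutes $\mu$ by $(\ast)$. ∎

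The next lemma is the key step. An agent may need infinitely many actions, but each table needs only boundedly many. Put $N=(m+1)^2$ if $r\le1$. If $r=2$, put $N=N_0$, where

$$N_{d+1}=0,\qquad N_l=(1+m+m^2)\left(m+1+n\,2^{m(N_{l+1}+1)}\right).$$

**Lemma 4.** *Every realizable $d$-type occurs at the root of a scheme in which each node has at most $m$ children and each table has $|J|\le m+1$ and $|\Delta_a|\le N$ for all $a$.*

*Proof.* Take a game with a state of the given type. We first build the tree and then select the actions.

*The tree.* Each node $u$ receives a state $w_u$, starting with the given state at the root. Put $w_u$ into $J^u$. For each $\mu$ false at $w_u$, use $(\ast)$ to choose a refuting strategy $t$ of its coalition $C$. For each option $o$ of $\mu$, choose a play $(w_o,\delta_o)$ at which $o$ fails, with $w_o\sim_Cw_u$ and $\delta_o$ extending $t$. Then:

- *pin* profile $\delta_o$ at $u$;
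- if $C=\mathcal A$, add $w_o$ to $J^u$;
- if $C$ is open at $u$, create a child $v$ with $C_v=C$ and $w_v=w_o$, and pin $\delta_o$ at $v$ too.

Levels are given by (S1). Pin one arbitrary profile at the root. Each node now has between $1$ and $m+1$ pinned profiles.

For every $t\in\Delta^C$, let $\kappa^u_C(t)$ be the set of options that hold at all plays $(w',\delta)$ with $w'\sim_Cw_u$ and $\delta$ extending $t$. If $v$ is a child of $u$ and $D\subseteq C_v$, then $\kappa^u_D=\kappa^v_D$.

The table at $u$ will be the restriction of the true types and these colors to finite sets $\Delta_a^u\subseteq\Delta$. If the sets contain the actions of the profiles pinned at $u$, then (T1)–(T3) hold. It remains to choose such sets, together with links that relate each action present at both ends to itself. Conditions (S1) and (S2) then follow.

*Case $r\le1$.* An $a$-cell consists of a node and some of its children. At every node of the cell, use all actions of $a$ pinned anywhere in the cell. There are at most $(m+1)^2$ of them. Use identity links.

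*Case $r=2$.* Say that $a$ *leads* $u$ if $\ell_u(a)<\ell_u(b)$ for all $b\ne a$. We claim that $a$ leads all but at most $1+m+m^2$ nodes of any $a$-cell.

Let $u_0,u_1,\dots$ be a downward path in the cell that starts at its top, and let $l$ be the level of the cell. For $i\ge1$, let $\lambda_i$ be the level at $u_i$ of the agents outside $C_{u_i}$. This is the largest level at $u_i$, so $\lambda_i\ge l$. Coalition $C_{u_{i+1}}$ contains $a$, has at most two members, and is not a subset of $C_{u_i}$. So it is $\{a,b\}$ for some $b\notin C_{u_i}$. Therefore,

$$\lambda_{i+1}=1+\min(l,\lambda_i)=l+1.$$

For $i\ge3$, every agent other than $a$ has level $\lambda_{i-1}$ or $\lambda_i$ at $u_i$, and both equal $l+1$. This proves the claim.

We define a finite set $F(Q)\subseteq\Delta$ for each cell $Q$ by descending induction on its level. Suppose that $\ell_u(a)<\ell_u(b)$, and let $Q'$ be the $b$-cell of $u$. The *$b$-row* at $u$ of an action $x$ of agent $a$ is

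$$\Big(\kappa^u_a(x),\ \big(\kappa^u_{ab}(x,y)\big)_{y\in F(Q')}\Big).$$

There are at most $2^{m(|F(Q')|+1)}$ such rows. Let $G(u,a)$ consist of

- the actions of $a$ pinned at $u$,
- one action for each value that $\kappa_a^u$ takes on $\Delta$,
- for each $b$ with $\ell_u(b)>\ell_u(a)$, one action for each $b$-row that occurs in $\Delta$.

For an $a$-cell $Q$, let $F(Q)$ be the union of $G(u,a)$ over the nodes $u\in Q$ that $a$ does not lead. For $u\in Q$, put $\Delta^u_a=G(u,a)$ if $a$ leads $u$, and $\Delta^u_a=F(Q)$ otherwise. In both cases $G(u,a)\subseteq\Delta_a^u$. By the claim and induction, these sets have at most $N_l$ elements when $Q$ has level at least $l$.

Finally, we define the link to a child $v$ of $u$.

- If $C_v=\{a\}$, relate actions of the same color. Both sets contain all colors.
- If $C_v=\{a,b\}$ and the two levels are equal, then neither agent leads $u$ or $v$. Use the identity for both.
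- If $C_v=\{a,b\}$ and $\ell_u(a)<\ell_u(b)$, then $b$ leads neither node and has the same set $F(Q')$ at both. Use the identity for $b$. Relate actions of $a$ that have the same $b$-row. Rows are the same at $u$ and $v$, and both sets contain all of them. ∎

**Theorem 2.** *Satisfiability of $\Phi_k$ in nonterminating games is in PSPACE if $r\le1$ and in TOWER if $r=2$.*

*Proof.* By Lemmas 3 and 4, a $d$-type is realizable exactly when it occurs at the root of a scheme with the stated bounds.

Let $r=2$. Compute the realizable types for $d=1,2,\dots$ in turn. Up to renaming, there are finitely many node labels, each consisting of a bounded table, a set $C_u$, and levels at most $d$. Repeatedly delete any label for which the children required by (S1) and (S2) cannot be found among the remaining labels. No label of a bounded scheme is ever deleted, and every surviving root label unfolds into a scheme. The time is elementary in $N$ and the input size, and $N$ is bounded by a tower of polynomial height.

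Let $r\le1$. Then schemes have height at most $d$, and tables have polynomial size because $n$ is fixed. An alternating machine guesses the root table. At each node it guesses the children and links, and checks all conditions except realizability of the outcome types. It then universally moves to a child, or restarts with one of the outcome types at depth $d-1$. There are at most $(d+1)^2$ rounds. Alternating polynomial time is PSPACE (Chandra, Kozen, and Stockmeyer 1981). ∎

## Forcing Infinitely Many Actions

The lower bounds use the abbreviations

$$\mathsf F_Cp=[C:p]\vee[C:\neg p],\qquad \mathsf D_Cp=\mathsf F_Cp\vee[C:p,\neg p],\qquad\Diamond_C\varphi=\neg[C:\neg\varphi].$$

Consider the plays whose state is in the current $\sim_C$-class. Formula $\mathsf F_Cp$ says that $p$ has the same value after all of them. Formula $\mathsf D_Cp$ says that this value depends only on the actions of $C$. Formula $\Diamond_C\varphi$ says that $\varphi$ is true after one of them.

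All our models resemble the trolley yard. In the *number game* over a set $Y$, each agent $a$ privately knows a number $w_a\in Y$ and plays a number in $Y$. States are pairs $(w,x)\in Y^{\mathcal A}\times Y^{\mathcal A}$. Agent $a$ sees only $w_a$, and profile $\delta$ leads from $(w,x)$ to $(w,\delta)$.

We interpret variables by conditions on $w$ and $x$. If the condition for $p$ involves only $w_a$ and $x_a$ for $a\in C$, then $\mathsf D_Cp$ holds everywhere. If it involves only $w_a$ for $a\in C$, then so does $\mathsf F_Cp$.

**Theorem 3.** *If $n\ge3$, then some formula of $\Phi_2$ is satisfiable in a nonterminating game, but not in one with finitely many actions.*

*Proof.* For $o\in\{b,c\}$, let $\bar o$ be the other of these two agents. Consider

$$\mathsf K_a\bigwedge_o\Big(\mathsf D_{ao}l_o\wedge\mathsf D_{ao}m_o\wedge\mathsf F_{bc}q_o\wedge\Diamond_{ao}(q_o\wedge m_o\wedge\neg l_o)\wedge[a:q_o\wedge(l_o\vee m_o)\to l_{\bar o}]\Big).$$

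It holds in the number game over $\mathbb N$ if $l_o$ means $x_a<w_o$, $m_o$ means $x_a=w_o$, and $q_o$ means $w_{\bar o}=w_o+1$.

Suppose it holds at a state $v_0$. Let $o_0,o_1,\dots$ alternate between $b$ and $c$. Choose states $v_{i+1}\sim_{ao_i}v_i$ and plays $(v_{i+1},\delta_i)$ that witness the diamonds. Then $q_{o_i}$ is true after every play at $v_{i+1}$.

Changing the action of $o_{i+1}$ in $\delta_i$ keeps $m_{o_i}$ true. So $l_{o_{i+1}}$ is true after every play at $v_{i+1}$ in which $a$ uses $\delta_i(a)$. The same holds at $v_{i+2}$ by $\mathsf D_{ao_{i+1}}l_{o_{i+1}}$. By the last conjunct and induction, for all $j>i$, variable $l_{o_j}$ is true after every play at $v_{j+1}$ in which $a$ uses $\delta_i(a)$. It is false after $(v_{j+1},\delta_j)$. Hence $\delta_i(a)\ne\delta_j(a)$. ∎

## Four Agents

A *tile system* is a finite set $T$ with relations $R_a,R_b\subseteq T^2$. A *tiling* assigns tiles to points so that the tiles at $(i,j)$ and $(i+1,j)$ are related by $R_a$, and those at $(i,j)$ and $(i,j+1)$ by $R_b$.

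Tileability of $\mathbb N^2$ is $\Pi^0_1$-complete (Berger 1966). Moreover, no decidable set contains all systems that tile some torus $\mathbb Z_p^2$ and excludes all systems that do not tile $\mathbb N^2$ (Gurevich and Koryakov 1972).

Take four agents $a,b,c,d$. Let $e$ range over $\{a,b\}$ and $o$ over $\{c,d\}$. A bar denotes the other member of the same pair. We use the following variables, where $\theta\in T$.

| Variable | Intended meaning | Conjunct |
|---|---|---|
| $\theta$ | the tile at $(x_a,x_b)$ is $\theta$ | $\mathsf D_{ab}\theta$ |
| $\theta_{eo}$ | the same, with $x_e$ replaced by $w_o$ | $\mathsf D_{\bar eo}\theta_{eo}$ |
| $m_{eo}$ | $x_e=w_o$ | $\mathsf D_{eo}m_{eo}$ |
| $m'_{eo}$ | $x_e=w_o+1$ | $\mathsf D_{eo}m'_{eo}$ |
| $q_o$ | $w_{\bar o}=w_o+1$ | $\mathsf F_{cd}q_o$ |

Let $\Omega$ be the conjunction of the last column, the formulae $\Diamond_{abo}(q_o\wedge m'_{ao}\wedge m'_{bo})$, and $[a:\chi]$ for each of the following $\chi$:

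1. exactly one variable $\theta\in T$ is true,
2. $q_o\wedge m'_{eo}\to m_{e\bar o}$,
3. $m_{eo}\wedge\theta\to\theta_{eo}$,
4. $q_o\wedge m_{e\bar o}\wedge\theta_{eo}\to\bigvee_{(\theta,\eta)\in R_e}\eta$.

**Lemma 5.** *Formula $\mathsf K_a\Omega$ is satisfiable if and only if the system tiles $\mathbb N^2$. If the system tiles a torus, then the formula is satisfiable in a finite game.*

*Proof.* Given a tiling, the intended meanings make $\Omega$ true everywhere in the number game over $\mathbb N$ or $\mathbb Z_p$.

Conversely, let $v_0\Vdash\mathsf K_a\Omega$. Let $o_0,o_1,\dots$ alternate between $c$ and $d$. Choose states $v_{i+1}\sim_{abo_i}v_i$ and plays $(v_{i+1},\delta_{i+1})$ that witness the diamonds. Formula $\Omega$ holds at every $v_i$, and $q_{o_i}$ is true after every play at $v_{i+1}$.

Let $i\ge1$. Vary the action of $o_i$ in $\delta_i$ and apply item 2. This shows that $m_{eo_i}$ is true after every play at $v_i$ in which $e$ uses $\delta_i(e)$. The same holds at $v_{i+1}$, because $v_i\sim_{eo_i}v_{i+1}$.

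For $i,j\ge1$, place at $(i,j)$ the tile that is true after $a$ uses $\delta_i(a)$ and $b$ uses $\delta_j(b)$. This tile is the same at all states of the sequence, since they are $\sim_{ab}$-related. Call it $\theta$, and consider such a play at $v_{i+1}$. Item 3 gives $\theta_{ao_i}$.

Now change the action of $a$ to $\delta_{i+1}(a)$. Variable $\theta_{ao_i}$ stays true, and $m_{ao_{i+1}}$ is true. By item 4, the tile at $(i+1,j)$ is an $R_a$-successor of $\theta$. The argument for $R_b$ is symmetric. ∎

**Theorem 4.** *Let $r\ge3$. Satisfiability of $\Phi_k$ in nonterminating games is $\Pi^0_1$-complete. The formulae of $\Phi_k$ valid in all finite nonterminating games are not recursively enumerable.*

*Proof.* Since $\mathsf K_a\Omega\in\Phi_3$, hardness follows from Lemma 5. For membership, apply Lemma 2 and translate Definition 2 into first-order logic with sorts for states and actions.

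For formulae without limits, finite satisfiability is recursively enumerable. If finite validity were too, then finite satisfiability of $\mathsf K_a\Omega$ would be decidable. By Lemma 5, this would contradict the theorem of Gurevich and Koryakov. ∎

## Three Agents

In the last proof, two agents stayed in one information class while two others walked along a chain of states. With three agents, only one can stay. We let her collect actions that represent long numbers, using shorter numbers of the other two agents as digit positions.

### Words and relations

Identify $\mathbb N$ with the words over $\{1,2\}$. The empty word is $0$, and word $\sigma\beta$ is the number $2\sigma+\beta$. The words of length at most $N$ are then the numbers up to $2^{N+1}-2$. Let $\sigma[0],\dots,\sigma[|\sigma|-1]$ be the letters of $\sigma$, and put $\sigma[|\sigma|]=\#$. Below, $\beta\in\{1,2\}$ and $\gamma\in\{1,2,\#\}$.

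The *basic relations* on $\mathbb N$ are the successor relation $S$, the reflexive prefix relation $P$, and

$$V=\mathbb N^2,\quad Z=\{0\}\times\mathbb N,\quad U=\{1\}\times\mathbb N,\quad B_\gamma=\{(\sigma,i)\mid i\le|\sigma|,\ \sigma[i]=\gamma\}.$$

*Terms* are built from them by intersection, converse $t^-$, and left-to-right composition $t;t'$. We abbreviate

$$I=P\cap P^-,\qquad P_\beta=P\cap(B_\#;B_\beta^-),\qquad A_\beta=P_\beta\cap((B_\#;S);B_\#^-).$$

Thus, $I$ is equality, $P_\beta(\sigma,\rho)$ says that $\sigma\beta$ is a prefix of $\rho$, and $A_\beta(\sigma,\rho)$ says that $\rho=\sigma\beta$. The following inclusions are true:

$$Z;V\subseteq Z,\qquad U;V\subseteq U,\qquad B_\gamma;I\subseteq B_\gamma,\qquad Z\cap Z^-\subseteq B_\#,\tag{2}$$

$$Z\subseteq P,\qquad U\cap U^-\subseteq P,\qquad A_\beta^-;P_\beta\subseteq P,\tag{3}$$

$$Z\cap U^-\subseteq S,\qquad A_1^-;A_2\subseteq S,\qquad (A_2^-;S);A_1\subseteq S.\tag{4}$$

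Let $f_0(\sigma)=0$, and let $f_\beta(\sigma)=\beta\sigma$ put a letter in front of a word. The *transfer triples* are

$$(1,Z,U),\qquad(\beta,Z^-,B_\beta),\qquad(\beta,\ B_\gamma;S,\ B_\gamma).\tag{5}$$

For each such triple $(j,t,R)$, statement $t(\sigma,i)$ implies $R(f_j(\sigma),i)$.

### One fixed formula

Fix three agents, and let $(a,b,c)$ range over their six orderings. We use the variables below. Here $t$ ranges over the subterms of (2)–(5), $R$ over the basic relations, and $j$ over $\{0,1,2\}$.

| Variable | Intended meaning | Conjunct |
|---|---|---|
| $t_{ab}$ | $t(x_a,x_b)$ | $\mathsf D_{ab}t_{ab}$ |
| $m_{ab}$ | $x_a=w_b$ | $\mathsf D_{ab}m_{ab}$ |
| $m^j_{ab}$ | $x_a=f_j(w_b)$ | $\mathsf D_{ab}m^j_{ab}$ |
| $q^j_{ab}$ | $w_b=f_j(w_a)$ | $\mathsf F_{ab}q^j_{ab}$ |
| $u^R_a$ | $R(w_a,x_a)$ | $\mathsf D_au^R_a$ |

Let $\Theta$ be the conjunction of the last column, the formulae $\Diamond_{ab}(m^j_{ab}\wedge q^j_{bc})$, and $[a:\chi]$ for each of the following $\chi$:

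1. $V_{ab}$, $\ t_{ab}\to(t^-)_{ba}$, $\ t_{ab}\wedge t'_{ab}\to(t\cap t')_{ab}$, and $t_{ab}\wedge t'_{bc}\to(t;t')_{ac}$, whenever these variables exist,
2. $t_{ab}\to R_{ab}$, for each inclusion $t\subseteq R$ in (2)–(4),
3. $q^j_{bc}\wedge m^j_{ab}\to m_{ac}$ and $m^0_{ab}\to Z_{ac}$,
4. $q^j_{bc}\wedge m_{ab}\wedge t_{ac}\to u^R_c$ and $m_{ac}\wedge u^R_c\to R_{ac}$, for each transfer triple $(j,t,R)$.

Under the intended meanings, $\Theta$ holds everywhere in the number game over $\mathbb N$. The diamonds are witnessed by taking $w_c=x_a=f_j(w_b)$.

Write $\mathsf E\varphi$ for $\mathsf K_a\mathsf K_b\mathsf K_c\varphi$, in one fixed order. It implies $\varphi$ and that each of the three agents knows $\varphi$.

### Naming actions

Now take an arbitrary deterministic game. Let $W_h$ be the set of states that satisfy $\mathsf E^h\Theta$, so that $W_0\supseteq W_1\supseteq\cdots$. For $v\in W_0$, write $t^v_{ab}(x,y)$ if $t_{ab}$ is true after the plays at $v$ in which $a$ uses $x$ and $b$ uses $y$. This relation is the same at $\sim_{ab}$-related states.

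The *$a$-star* of a state is the set of states reachable from it by steps $\sim_{ab}$ and $\sim_{ac}$. It lies inside a $\sim_a$-class. So all three stars of a state in $W_{h+1}$ are contained in $W_h$. States related by $\sim_{ab}$ have the same $a$-star and the same $b$-star.

Let $H\subseteq W_0$ be an $a$-star and let $v\in H$. Say that action $x$ is *marked at $(v,b)$* if $m_{ab}$ is true after every play at $v$ in which $a$ uses $x$.

**Lemma 6.** *For each such pair $(v,b)$ and each $j\in\{0,1,2\}$, there are a state $v'\sim_{ab}v$ and an action $x'$ marked at $(v',c)$ such that, for every action $z$:*

1. *if $j=0$, then $Z^{v'}_{ac}(x',z)$;*
2. *if $x$ is marked at $(v,b)$ and $(j,t,R)$ is a transfer triple, then $t^{v'}_{ac}(x,z)$ implies $R^{v'}_{ac}(x',z)$.*

*Proof.* Let $(v',\delta)$ witness $\Diamond_{ab}(m^j_{ab}\wedge q^j_{bc})$ at $v$, and put $x'=\delta(a)$. Since $v'\in H$, formula $\Theta$ holds at $v'$. So $q^j_{bc}$ is true after every play there. Changing the action of $c$ in $\delta$ keeps $m^j_{ab}$ true. By item 3 of $\Theta$, action $x'$ is marked at $(v',c)$ and the first statement holds.

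For the second statement, note that $x$ is also marked at $(v',b)$. By item 4, $u^R_c$ is true after a play at $v'$ in which $a$ uses $x$ and $c$ uses $z$. It stays true when $a$ switches to $x'$. Item 4 then gives $R_{ac}$. ∎

For each agent $a$ and each $a$-star $H\subseteq W_0$, we choose once and for all an action $H(\sigma)$ for every word $\sigma$. Obtain $H(0)$ from Lemma 6 with $j=0$ and any pair. Obtain $H(\beta\sigma)$ from Lemma 6 with $j=\beta$ and the pair at which $H(\sigma)$ was marked.

For $v\in W_1$, let $\sigma^v_a=H(\sigma)$, where $H$ is the $a$-star of $v$. Write $v\models t(\sigma,\rho)$ if $t^v_{ab}(\sigma_a^v,\rho_b^v)$ holds for all six ordered pairs $(a,b)$.

By items 1 and 2 of $\Theta$, these facts are closed under the inclusions (2)–(4). They are also closed under converse, intersection, and composition, within our finite set of terms. For composition, the third agent supplies the middle element.

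**Definition 6.** A state $v\in W_1$ is *$N$-correct* if $v\models I(i,i)$ for all $i\le N$ and $v\models S(i,i+1)$ for all $i<N$.

**Lemma 7.** *If $v\in W_1$, then $v\models Z(0,\rho)$ and $v\models U(1,\rho)$ for all $\rho$, and $v$ is $1$-correct.*

*Proof.* Let $H\subseteq W_0$ be an $a$-star. At any state of $H$, if $Z_{ac}(x,z)$ holds for some $z$, then $Z_{ab}(x,y)$ holds for all $y$, by $Z;V\subseteq Z$. The same is true with $b$ and $c$ exchanged. Relations $Z_{ab}$ and $Z_{ac}$ are preserved along $\sim_{ab}$ and $\sim_{ac}$, respectively. Hence the fact about $H(0)$ given by Lemma 6 spreads to all states of $H$, both other agents, and all their actions.

Triple $(1,Z,U)$ gives the corresponding fact about $U$ and $H(1)$, which spreads in the same way. Finally, (3) gives $P(0,0)$ and $P(1,1)$, and (4) gives $S(0,1)$. ∎

**Lemma 8.** *Let $h,N\ge1$. If all states in $W_h$ are $N$-correct, then all states in $W_{h+1}$ are $(2^{N+1}-2)$-correct.*

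*Proof.* Let $w\in W_{h+1}$. All words in this proof have length at most $N$.

*Letters.* Let $H\subseteq W_h$ be the $a$-star of $w$. We show that

$$(B_{\sigma[i]})^v_{ab}\big(H(\sigma),i^v_b\big)\tag{6}$$

for all $i\le|\sigma|$, all $v\in H$, and both choices of $b$.

For fixed $\sigma$ and $i$, it suffices to prove (6) at one pair $(v,b)$. Indeed, it passes to $(v,c)$ because $v\models I(i,i)$ and $B_\gamma;I\subseteq B_\gamma$. It passes to $(v',b)$ for $v'\sim_{ab}v$ because the two states have the same relation $(B_\gamma)_{ab}$ and the same $b$-star.

We use induction on the length of the word. For the empty word, (6) follows from Lemma 7 and $Z\cap Z^-\subseteq B_\#$. For $\beta\sigma$, work at the state $v'$ where $H(\beta\sigma)$ was obtained. We have $v'\models Z^-(\sigma,0)$, so Lemma 6 with triple $(\beta,Z^-,B_\beta)$ gives (6) for position $0$.

For $i\le|\sigma|<N$, the induction hypothesis and $N$-correctness give $v'\models(B_{\sigma[i]};S)(\sigma,i+1)$. Lemma 6 with the last triple in (5) then gives (6) for position $i+1$ of $\beta\sigma$.

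This applies to all three stars of $w$. Hence $w\models B_{\sigma[i]}(\sigma,i)$ for all $i\le|\sigma|$.

*Prefixes.* We show by induction on $|\sigma|$ that $w\models P(\sigma,\rho)$ whenever $\sigma$ is a prefix of $\rho$. The base case follows from $Z\subseteq P$.

Suppose that $\sigma\beta$ is a prefix of $\rho$. The induction hypothesis and the letters at position $|\sigma|$ give $w\models P_\beta(\sigma,\rho)$ and $w\models P_\beta(\sigma,\sigma\beta)$. Since $w$ is $N$-correct, $w\models S(|\sigma|,|\sigma|+1)$. Therefore,

$$w\models A_\beta(\sigma,\sigma\beta).\tag{7}$$

Now $A_\beta^-;P_\beta\subseteq P$ gives $w\models P(\sigma\beta,\rho)$. In particular, $w\models I(\sigma,\sigma)$ for all words under consideration.

*Successors.* We show by induction on $i<2^{N+1}-2$ that $w\models S(i,i+1)$. For $i=0$, use Lemma 7. For $i=2\sigma+1$, use (7) and $A_1^-;A_2\subseteq S$. For $i=2\sigma+2$, we have $i+1=2(\sigma+1)+1$. Use (7), the induction hypothesis for $\sigma$, and $(A_2^-;S);A_1\subseteq S$. ∎

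Since $2^{N+1}-2\ge2^N$ for $N\ge1$, Lemmas 7 and 8 show that every state satisfying $\mathsf E^{h+1}\Theta$ is $\mathrm{tow}(h)$-correct.

### The reduction

**Theorem 5.** *If $n\ge3$, then satisfiability of $\Phi_2$ in nonterminating games is TOWER-hard.*

*Proof.* We use the standard encoding of computations by tilings (see Börger, Grädel, and Gurevich 1997). Rows are successive configurations, an accepting configuration repeats forever, and no tile contains the rejecting state. For a fixed deterministic machine and an input $x$, it gives in polynomial time a tile system and a tile $\theta_0$, required at the origin, with two properties:

- if the machine never rejects, then $\mathbb N^2$ can be tiled;
- if it rejects within $t$ steps, then some square of side $O(t+|x|)$ at the origin cannot be tiled.

Fix an ordering $(a,b,c)$, and take variables $\theta,\theta^1,\theta^2$ for each tile $\theta$. Let $\Lambda$ be the conjunction of $\mathsf D_{ab}\theta$, $\mathsf D_{bc}\theta^1$, $\mathsf D_{ac}\theta^2$, and $[a:\chi]$ for the following $\chi$:

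1. exactly one $\theta$ is true, and $Z_{ab}\wedge Z_{ba}\to\theta_0$,
2. $\theta\wedge I_{ac}\to\theta^1$ and $\theta^1\wedge S_{ca}\to\bigvee_{(\theta,\eta)\in R_a}\eta$,
3. $\theta\wedge I_{bc}\to\theta^2$ and $\theta^2\wedge S_{cb}\to\bigvee_{(\theta,\eta)\in R_b}\eta$.

Suppose that $\mathbb N^2$ can be tiled. Let $\theta$, $\theta^1$, and $\theta^2$ say that tile $\theta$ is at $(x_a,x_b)$, $(x_c,x_b)$, and $(x_a,x_c)$, respectively. Then $\Lambda\wedge\mathsf E^{h+1}\Theta$ holds in the number game for every $h$.

Conversely, suppose that this formula holds at $w$. For $i,j\le\mathrm{tow}(h)$, place at $(i,j)$ the tile that is true after $a$ uses $i^w_a$ and $b$ uses $j^w_b$. By Lemma 7, the origin receives $\theta_0$.

Let $\theta$ be the tile at $(i,j)$, where $i<\mathrm{tow}(h)$. If $c$ uses $i^w_c$, then $\theta^1$ is true by item 2 and correctness. It stays true when $a$ switches to $(i+1)^w_a$, and then $S_{ca}$ is true as well. So the tile at $(i+1,j)$ is an $R_a$-successor of $\theta$. Item 3 handles $R_b$ in the same way. Thus, the square is tiled.

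Given a language in TOWER, take a machine that decides it. Choose $h$, elementary in $|x|$, so that $\mathrm{tow}(h)$ exceeds the side of the square for the running time of the machine. Then $x$ is accepted if and only if $\Lambda\wedge\mathsf E^{h+1}\Theta$ is satisfiable. ∎

**Corollary 1.** *If $n\ge3$, then adding common knowledge to $\Phi_2$ makes satisfiability in nonterminating games undecidable.*

*Proof.* Common knowledge of $\Theta$ holds in the number game and implies $\mathsf E^h\Theta$ for all $h$. So its conjunction with $\Lambda$ is satisfiable exactly when the machine never rejects. ∎

## Classification

**Theorem 6.** *Fix $n$ agents and $1\le k\le n$, and let $r=\min(k,n-1)$. Under Definition 2, satisfiability of $\Phi_k$ in nonterminating games is*

1. *PSPACE-complete if $r\le1$,*
2. *TOWER-complete if $r=2$,*
3. *$\Pi^0_1$-complete if $r\ge3$.*

*The same holds for deterministic games and for formulae without limits on sacrifice.*

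*Proof.* By Lemma 1 and Theorems 2, 4, and 5, only PSPACE-hardness remains. Formula $[a:\varphi]$ is the box of a serial relation. Every serial Kripke model arises in this way from a nonterminating game with one action and perfect information. So this fragment is the modal logic KD, which is PSPACE-hard (Ladner 1977). ∎

## Conclusion

Without knowledge, reasoning about dilemmas is decidable for any finite number of agents. With knowledge, in nonterminating games, the complexity is determined by the size of the largest proper coalition that the language can mention. Single agents give PSPACE, pairs give TOWER, and triples give undecidability. In the last case, one knowledge operator in front of a depth-one formula is enough, and no effective proof system is sound and complete for the finite games.

Our lower bounds rely on nontermination and say nothing about games that may terminate. We have not given an explicit axiomatization. We also leave open whether satisfiability in *finite* nonterminating games is decidable for three agents. By Theorem 3, that problem differs from the one solved here.
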